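# Pairwise Kernel Distillation for Dimension-Free Competing Risks Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Published survival models often predict only failure from any cause, whereas a local study needs the incidence of each cause over time. Existing distillation uses such a teacher to regularize the total risk and leaves its division among causes to the local data. We show that an all-cause teacher can remove the covariate dimension from the whole problem. Our models include multinomial logistic hazards with time-varying coefficients, arbitrary mixtures of such failure modes, and a family of deep networks. In these models, the all-cause odds at the combination of two patients form a positive semidefinite kernel, and all cause- and time-specific odds lie in a bounded ball of its Hilbert space. This leads to PairKD (Pairwise Kernel Distillation), a polynomial-time estimator. From $n$ censored records and a black-box teacher that returns a single all-cause risk with error $\delta$, it estimates every cumulative incidence curve with mean squared error $O(\delta+n^{-1/2})$ in any dimension. This rate is minimax optimal. In contrast, the worst-case error stays bounded away from zero if the teacher is read only at covariate values occurring in the population, as in existing methods, or if it reports the fixed-horizon risk of one cause. For Gaussian covariates, the teacher's predictions are also nearly as valuable as the records used to train it.

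## 1. Introduction

Discrete-time models are widely used to predict competing events from many covariates (Lee et al., 2018). They require a regression function for every cause and interval, and a local cohort seldom has enough events to estimate them all. Knowledge distillation (Hinton et al., 2015) supplements the cohort with predictions from an external model. Wang et al. (2025) developed this approach for discrete failure times, and the DiSKD method of Deng et al. (2026) extends it to neural networks and competing risks.

Our question comes from the kidney transplantation study of Deng et al. The outcomes of interest are death and graft failure, but an established registry model merges them into one endpoint. DiSKD therefore admits coarse teachers, which supply an overall hazard or a binary risk at a fixed horizon. In their experiments, an overall-hazard teacher gave nearly the same cause-specific discrimination as a fully matched teacher. Their theory is a local expansion in fixed dimension for a matched teacher, and it does not say how much a coarse teacher is worth. Can a model that never saw a cause of failure teach the causes to a student with far fewer patients than covariates?

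Several obstacles stand in the way. First, a sum does not determine its terms, and different causes may have almost identical covariate effects. Second, the teacher is inexact, and its parameters and training data are unavailable. Third, event rates may have changed since it was trained. Finally, the internal outcomes are censored by an unknown mechanism that may depend on all covariates.

Earlier guarantees do not cover this setting. Cao & Tian (2026) evaluate a fixed-horizon source model at the internal covariates and give a local analysis for a target with the same endpoint. Xu et al. (2026) study the value of coarse responses in a linear model. Fotakis et al. (2021) require random coarsenings that preserve information about the fine label, which a fixed merger of causes does not. Robinson et al. (2020) obtain fast rates from weak labels, given access to the learned representation and a Lipschitz condition tying the fine loss to the coarse predictions. Here the representation must be extracted from one number per query, and its relevance must be proved.

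Our starting point is the classical theory of positive definite functions on semigroups (Berg et al., 1984), which also underlies moment matrices for mixtures (Lindsay, 1989). The closest use of this algebra in learning is by Tosh et al. (2021). They train a classifier on pairs of documents and use its odds as features for topic models, under a lower bound on a singular value. We find a kernel inside an ordinary risk model and need no such bound. Evaluating models at combined inputs is also familiar from mixup (Zhang et al., 2018).

The resulting method, PairKD, has the following properties: (1) its error does not depend on the number of covariates or causes, and grows only polylogarithmically with the number of intervals; (2) it attains the minimax rate jointly in the sample size and the teacher's error; (3) it needs no separation between causes, smoothness in time, or censoring model; (4) it tolerates changes in the intensity, timing, and classification of failure modes; (5) it succeeds where every method restricted to the teacher queries of DiSKD fails; and (6) with Gaussian covariates, it nearly matches any method that has the raw external records. All proofs are in Appendix A.

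## 2. Method

### 2.1. Internal Competing Risks Model

We observe $n$ independent, identically distributed patients on a grid $\tau_1<\dots<\tau_K$. Patient $i$ has covariates $Z_i\in\mathcal Z$, failure time $D_i\in\{\tau_1,\dots,\tau_K,\infty\}$, cause $\Delta_i\in\{1,\dots,J\}$ with $J\ge2$, and censoring time $C_i$. Given $Z_i$, the time $C_i$ is independent of $(D_i,\Delta_i)$. A failure is observed, with its cause, when $D_i\le C_i$.

We use the multinomial logit model of Deng et al. (2026), written in terms of the odds $o_{jk}(z)=\exp\{r_j(\tau_k;z)\}$ and $o_k=\sum_j o_{jk}$. The cause-specific hazard is $o_{jk}/(1+o_k)$. The survival function and the cumulative incidence function (CIF) are

$$
S(\tau_k;z)=\prod_{l\le k}\frac1{1+o_l(z)},\qquad F_j(\tau_k;z)=\sum_{l\le k}o_{jl}(z)\,S(\tau_l;z). \tag{1}
$$

For a new patient $Z_0$, the risk of an estimator is

$$
\mathcal R(\hat F)=\max_j\ \mathbb E\max_k\big|\hat F_j(\tau_k;Z_0)-F_j(\tau_k;Z_0)\big|^2 .
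$$

Throughout, $Z$ and $Z'$ are independent covariate vectors and $h=1+\lceil\log_2K\rceil$. The positive constants $c$ and $C$ are universal unless stated otherwise.

### 2.2. All-Cause Teacher Predictions

An *overall-hazard teacher* estimates $\lambda(\tau_k;z)=o_k(z)/\{1+o_k(z)\}$ for each $k$. A *fixed-horizon teacher* estimates the single number $F(z)=1-S(\tau_K;z)$. We convert these to the odds scale by setting, respectively,

$$
\Psi=\sum_k\frac{\lambda(\tau_k;\cdot)}{1-\lambda(\tau_k;\cdot)}=\sum_ko_k,
\qquad\text{or}\qquad
\Psi=\frac{F}{1-F}=\prod_k(1+o_k)-1. \tag{2}
$$

Let $\tilde\Psi$ be the same transformation of the teacher's predictions. The teacher may have any architecture. It may be random, provided that it is independent of the internal cohort and the new patient.

### 2.3. The Teacher Kernel

Let $\oplus$ be a commutative operation on $\mathcal Z$ with an identity $z_\circ$. Let $\mathcal P$ be the set of functions $f$ for which the kernel $(z,z')\mapsto f(z\oplus z')$ is positive semidefinite. It contains the nonnegative constants and every *failure mode*, by which we mean a nonnegative function $\chi$ with $\chi(z\oplus z')=\chi(z)\chi(z')$. It is closed under sums and pointwise limits, and under products by the Schur product theorem.

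Our working model is $o_{jk}\in\mathcal P$. It includes the following examples.

**Log-linear modes.** On $\mathbb R^d$ with $\oplus=+$, the model contains

$$
o_{jk}(z)=\sum_{s=1}^{L}w_{jks}\exp(\beta_s^\top z),\qquad w_{jks}\ge0, \tag{3}
$$

with arbitrary vectors $\beta_s$. Multinomial logistic regression with separate coefficients for every cause and interval is a case with $L\le JK$.

**Combinations of risk factors.** On $[0,1]^d$ with the coordinatewise minimum, the model contains all nonnegative combinations of rules $I(z_1\ge t_1,\dots,z_d\ge t_d)$. Interactions may have any order. For binary factors, $z\oplus z'$ is the patient who has the factors common to $z$ and $z'$.

**Deep networks.** Take either kind of mode as the first layer. Add any number of layers with nonnegative weights and biases, product gates, and entire activations with nonnegative Taylor coefficients. The output lies in $\mathcal P$, and so does its exponential.

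Unlike the linear logit model, this model is preserved when outcomes are redefined. Merging causes adds their odds, and merging adjacent intervals gives the odds $o_{jk}(1+o_{k+1})+o_{j,k+1}$.

For a positive semidefinite kernel $\Gamma$, let $\|f\|_\Gamma$ be the smallest number such that

$$
\Big\{\sum_ic_if(z_i)\Big\}^2\le\|f\|_\Gamma^2\sum_{i,l}c_ic_l\Gamma(z_i,z_l) \tag{4}
$$

for all finite collections of points and real coefficients. This is the norm of the reproducing kernel Hilbert space of $\Gamma$ (Aronszajn, 1950).

**Proposition 2.1.** *Suppose that every $o_{jk}\in\mathcal P$, and that $b\Psi-\sum_ko_k\in\mathcal P$ for a function $\Psi$ and some $b>0$. Then $\Gamma(z,z')=\Psi(z\oplus z')$ is positive semidefinite. For any disjoint sets $I_1,I_2,\dots$ of cause–time pairs,*

$$
\sum_s\Big\|\sum_{(j,k)\in I_s}o_{jk}\Big\|_\Gamma^2\le b\sum_ko_k(z_\circ).
$$

*Both functions in (2) satisfy the hypothesis with $b=1$.*

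Thus the teacher supplies a space containing all the cause-specific odds, even when it does not determine them. The constant $b$ accommodates population shift. The function $\Psi$ may describe another population, as long as each mode's total weight in the target is at most $b$ times its weight there. The modes may be redistributed arbitrarily among causes and times.

### 2.4. Estimation with Censored Outcomes

Set $\tilde\Gamma(z,z')=\tilde\Psi(z\oplus z')$ and $m=n+1$. Fix $\theta>0$, with default $\theta=1$. For a symmetric $m\times m$ matrix, let $s_p(\cdot)$ be the positive part of its $p$th largest eigenvalue, with $s_{m+1}=0$. PairKD predicts at $Z_0$ in three steps.

**Teacher features.** Form the matrix $\tilde G$ indexed by $0,\dots,n$, with zero diagonal and off-diagonal entries $\tilde\Gamma(Z_i,Z_l)/m$. Let $\hat p$ be the smallest minimizer of

$$
s_{p+1}(\tilde G)+\theta p/m,\qquad 0\le p\le m.
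$$

Let $V\subset\mathbb R^m$ be the span of the $\hat p$ leading eigenvectors. If $\hat p\geq1$, then $s_{\hat p}>s_{\hat p+1}$, so $V$ is uniquely defined. For a set $\mathcal S$ of patients, let $I_{\mathcal S}$ be the coordinate projection and $H^{\mathcal S}$ the orthogonal projection onto $I_{\mathcal S}V$.

**Odds regression.** Let $\mathcal S_k$ consist of patient $0$ and the internal patients with $C_i\ge\tau_k$ and $D_i>\tau_k$. For a set $\mathcal J$ of causes, let $\mathcal D_k$ be the internal patients observed to fail at $\tau_k$ from a cause in $\mathcal J$. Define

$$
\hat o_k^{\mathcal J}=\sum_{i\in\mathcal D_k}H^{\mathcal S_k\cup\{i\}}_{0i},\qquad \hat O_k^{\mathcal J}=\sum_{l\le k}\hat o_l^{\mathcal J}. \tag{5}
$$

This adapts the least squares estimator of Aalen (1989). Each failure is regressed together with the survivors, omitting the other failures at that time, so that the estimator targets odds. Including the new patient in the design follows Vovk (2001) and Forster & Warmuth (2002).

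**Cumulative incidence.** For $\mathcal J=\{j\}$ and for its complement, replace $\hat O_k^{\mathcal J}$ by $\max_{0\le l\le k}\hat O_l^{\mathcal J}$, where $\hat O_0^{\mathcal J}=0$. Substitute the increments of these two sequences into (1) to obtain $\hat F_j$.

The procedure uses $\binom n2$ teacher queries once, $n$ more for each new patient, and linear algebra on matrices of order $n+1$.

## 3. Theoretical Properties

The first result holds for any symmetric $\tilde\Gamma$ independent of the patients, and it allows the working model to be misspecified. Let $\pi(z)=P(D>\tau_K,\ C\ge\tau_K\mid Z=z)$.

**Theorem 3.1** (Dimension-free risk bound). *Suppose that a positive semidefinite kernel $\Gamma$ of rank at most $L\le\infty$ and functions $o^*_{jk}$ satisfy the following conditions.*

*(A1) $\mathbb E\{\tilde\Gamma(Z,Z')-\Gamma(Z,Z')\}^2\le\delta^2$.*

*(A2) $\sum_s\|\sum_{(j,k)\in I_s}o^*_{jk}\|_\Gamma^2\le B^2$ for all disjoint sets $I_s$, and $\sum_{j,k}\|o_{jk}-o^*_{jk}\|_{L^2(P_Z)}\le\zeta$.*

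*(A3) Almost surely, $\Gamma(Z,Z)\le\kappa$ and $o_k(Z)\le a_k$, where $\sum_ka_k\le A$.*

*Then, for every cause $j$,*

$$
\begin{aligned}
&\mathbb E\Big[\pi(Z_0)\max_k|\hat F_j(\tau_k;Z_0)-F_j(\tau_k;Z_0)|^2\Big]\\
&\quad\le C\Big(\frac{A+A^2}{\theta}+h^4B^2\Big)\Big\{\min\Big(\sqrt{\frac{\theta\kappa}{n}},\frac{\theta L}{n}\Big)+\delta+\frac\kappa n\Big\}+C\zeta^2 .
\end{aligned}\tag{6}
$$

Under the working model, Proposition 2.1 gives (A2) with $\zeta=0$ and $B^2=b\sum_ko_k(z_\circ)$. The dimension, width, and depth do not appear in (6), and the algorithm does not need to know $\delta$, $B$, or $L$. Since $\pi(Z)\ge e^{-A}P(C\ge\tau_K\mid Z)$, the usual positivity condition on censoring turns (6) into a bound on $\mathcal R$.

To state optimality, let $\mathcal M_L$ be the class of models (3), in any dimension and with any covariate and censoring laws, such that almost surely

$$
\sum_{j,k,s}w_{jks}\le1,\qquad |\beta_s^\top Z|\le1\ \text{ for all }s,\qquad P(C\ge\tau_K\mid Z)\ge\tfrac12 .
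$$

Put $\mathcal M_\infty=\bigcup_L\mathcal M_L$. A teacher *has error $\delta$* if $\mathbb E\{\tilde\Psi(Z+Z')-\Psi(Z+Z')\}^2\le\delta^2$. In all our lower bounds, the estimator may know the covariate law, and there is no censoring.

**Theorem 3.2** (Minimax value of an all-cause teacher). *Let $3\le L\le\infty$ and $0\le\delta\le1$. Take the supremum over $\mathcal M_L$ and all overall-hazard teachers with error $\delta$, and the infimum over estimators with unlimited teacher queries. Then*

$$
c\Big\{\delta+\min\Big(\frac Ln,\frac1{\sqrt n}\Big)\Big\}\le\inf_{\hat F}\sup\mathcal R(\hat F)\le Ch^4\Big\{\delta+\min\Big(\frac Ln,\frac1{\sqrt n}\Big)\Big\}.
$$

*For $L=\infty$, the same bounds hold for fixed-horizon teachers. PairKD with $\theta=1$ attains the upper bounds.*

Over $\mathcal M_\infty$, one all-cause number therefore gives the same rate as the whole overall-hazard sequence. The cost of coarseness lies in the exponent of $\delta$. A teacher that reports the CIFs themselves with error $\delta$ gives squared error $\delta^2$, whereas an all-cause teacher gives $\delta$. The reason is that small opposite effects on two causes cancel to first order in their sum but remain visible at second order.

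## 4. Distillation with Restricted Teacher Information

We now ask which features of the teacher are needed for Theorem 3.2.

### 4.1. Distill from Predictions at Ordinary Patients

DiSKD reads the teacher at the internal covariates. No choice of student network, loss, or tuning parameter can make that information sufficient.

**Proposition 4.1.** *Suppose that an estimator receives both exact all-cause teachers, but only on the support of the covariate law. Then its worst-case risk over $\mathcal M_3$ is at least $c$ for every $n$.*

The bound permits queries at the new patient and at unlimited unlabeled patients. It also covers estimators that have no teacher. On the same class, PairKD with an exact overall-hazard teacher has risk at most $Ch^4/n$.

### 4.2. Distill from the Risk of a Single Cause

Deng et al. also consider a teacher that reports $F_1(\tau_K;z)$. This number looks more specific than the all-cause risk, but it can carry much less information.

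**Proposition 4.2.** *Suppose that the teacher reports $F_1(\tau_K;z)$ exactly, at every $z$.*

*(a) If $K\ge2$, every estimator has worst-case risk at least $c$ over $\mathcal M_3$ for every $n$, even for cause 1 alone.*

*(b) On the subclass of $\mathcal M_\infty$ with $\sum w_{jks}\le a\le1$, the CIF of cause 1 can be estimated with risk at most $Ch^4a^2\{(na)^{-1/2}+a\}$.*

In (b), the CIFs have size $O(a)$, so the braces measure relative squared error. A single-cause teacher is therefore useful for its own cause when events are rare.

### 4.3. Distill from a Teacher Accurate Only on the Population

So far, accuracy has been measured at $Z+Z'$, which can be an extrapolation for the teacher. Proposition 4.1 shows that this is unavoidable for general covariate laws. For Gaussian covariates, it can be avoided at almost no cost.

Define $\mathcal G_L$ like $\mathcal M_L$, but with $Z\sim N(0,I_d)$ and with $\|\beta_s\|\le1$ in place of $|\beta_s^\top Z|\le1$.

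**Theorem 4.3.** *Suppose that a fixed-horizon teacher satisfies $\mathbb E\{\tilde F(Z)-F(Z)\}^2\le\delta^2$, with $\delta$ known. Let $\varrho=\delta+n^{-1/2}$ if $L=\infty$, and $\varrho=\delta+n^{-1}$ if $L<\infty$. For every $\varepsilon\in(0,1)$, there are choices of $\tilde\Gamma$ and $\theta$ for which PairKD satisfies*

$$
\sup_{\mathcal G_L}\mathcal R(\hat F)\le C_{K,L,\varepsilon}\,\varrho^{1-\varepsilon}.
$$

*Each teacher query has law $N(0,I_d)$. The number of queries is polynomial in $n$ and independent of $d$.*

### 4.4. Distill from Predictions Instead of Records

Suppose that a registry holds $N$ independent records $(Z,I(D\le\tau_K))$ from the target population. We compare sharing these records with sharing only a fitted risk model.

**Theorem 4.4.** *Fix $K$ and $3\le L<\infty$, and let $N\ge d\ge n$. Over the $d$-dimensional models in $\mathcal G_L$:*

*(a) Every estimator with access to both raw datasets has worst-case risk at least $c\,(n^{-1}+\sqrt{d/N})$.*

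*(b) The registry can fit a teacher from whose predictions PairKD attains risk at most $C_{K,L,\varepsilon}(n^{-1}+\sqrt{d/N})^{1-\varepsilon}$, for every $\varepsilon\in(0,1)$.*

In this regime, all CIFs can be learned consistently exactly when $n\to\infty$ and $N/d\to\infty$, however small $n$ is relative to $d$. Withholding the records does not change the minimax exponent. The term $\sqrt{d/N}$ arises from the same second-order effect as the $(d/N)^{1/4}$ estimation error in high-dimensional Gaussian mixtures (Doss et al., 2023).

## 5. Discussion

An all-cause teacher can supply the features of a competing risks model as well as its total risk. For a fixed time grid, the minimax risks over $\mathcal M_\infty$ are as follows.

| Information besides the internal cohort | Order of the minimax risk |
|---|---|
| None | $1$ |
| Exact all-cause predictions on the covariate support | $1$ |
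| Exact fixed-horizon risk of one cause, everywhere ($K\ge2$) | $1$ |
| Overall hazards with error $\delta$ | $\delta+n^{-1/2}$ |
| One all-cause risk with error $\delta$ | $\delta+n^{-1/2}$ |

Several limitations remain. The class $\mathcal P$ is not universal, and general ReLU or Transformer logits are covered only through the approximation error $\zeta$. A teacher that is too rigid to approximate $\Psi$ will have a large $\delta$. PairKD needs the teacher at prediction time. We have not shown that the factor $h^4$ or the loss $\varepsilon$ is necessary, and the registry's fitting procedure in Theorem 4.4 is not claimed to be computationally efficient. The results are theoretical, and performance on registry data remains to be studied.

## A. Proofs

### A.1. Proof of Proposition 2.1

The function $b\Psi$ is a sum of elements of $\mathcal P$, so $\Gamma$ is positive semidefinite. Let $f=\sum_{(j,k)\in I_s}o_{jk}$. Both $f$ and $b\Psi-f$ belong to $\mathcal P$. Since $f(z)=f(z\oplus z_\circ)$, the Cauchy–Schwarz inequality for the kernel of $f$ gives

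$$
\Big\{\sum_ic_if(z_i)\Big\}^2\le f(z_\circ)\sum_{i,l}c_ic_lf(z_i\oplus z_l)\le bf(z_\circ)\sum_{i,l}c_ic_l\Gamma(z_i,z_l).
$$

Hence $\|f\|_\Gamma^2\le bf(z_\circ)$, and summing over $s$ proves the bound. For the functions in (2), $\Psi-\sum_ko_k$ is zero or a sum of products of the $o_k$, so it lies in $\mathcal P$. ∎

### A.2. Auxiliary Lemmas

Fix a subspace $V\subset\mathbb R^m$ of dimension $p$. The matrix $Q^{\mathcal S}=I_{\mathcal S}-H^{\mathcal S}$ is the orthogonal projection onto the vectors supported on $\mathcal S$ and orthogonal to $V$. In particular, $Q^{\mathcal S}V=0$, and the range of $Q^{\mathcal S}$ shrinks as $\mathcal S$ shrinks. Also, $\sum_{u,i}(H^{\mathcal S}_{ui})^2=\operatorname{tr}H^{\mathcal S}\le p$.

**Lemma A.1** (Deleting a patient). *For $l\in\mathcal S$,*

$$
\sum_{u,i\in\mathcal S\setminus\{l\}}\big(H^{\mathcal S}_{ui}-H^{\mathcal S\setminus\{l\}}_{ui}\big)^2\le H^{\mathcal S}_{ll}.
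$$

*Proof.* Let $y$ be column $l$ of $Q^{\mathcal S}$, so that $\|y\|^2=y_l=1-H^{\mathcal S}_{ll}$. The range of $Q^{\mathcal S\setminus\{l\}}$ is the orthogonal complement of $y$ within the range of $Q^{\mathcal S}$. If $y=0$, the sum vanishes. Otherwise $Q^{\mathcal S\setminus\{l\}}=Q^{\mathcal S}-yy^\top/\|y\|^2$, and the sum equals $(\|y\|^2-y_l^2)^2/\|y\|^4=(H^{\mathcal S}_{ll})^2\le H^{\mathcal S}_{ll}$. ∎

**Lemma A.2** (One interval). *Let each patient $i$ in a fixed set $R$ independently join $\mathcal S$, join $\mathcal D$, or join neither. Suppose that $P(i\in\mathcal D)=\nu_iP(i\in\mathcal S)$ with $0\le\nu_i\le a$. Define*

$$
\xi_i=I(i\in\mathcal D)-\nu_iI(i\in\mathcal S),\qquad M(u)=\sum_{i\in R\setminus\{u\}}\xi_iH_{ui}^{\mathcal S\cup\{u,i\}}.
$$

*Then $\mathbb EM(u)=0$ for every $u$, and $\mathbb E\sum_{u\in\mathcal S}M(u)^2\le(a+2a^2)p$.*

*Proof.* Write $f_i=H_{ui}^{\mathcal S\cup\{u,i\}}$ and $q_i=P(i\in\mathcal S)$. The variable $f_i$ does not depend on the status of $u$ or $i$, and $\mathbb E\xi_i=0$. This proves the first claim. Since $\mathbb E\xi_i^2=(\nu_i+\nu_i^2)q_i$,

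$$
\mathbb E[I(u\in\mathcal S)\xi_i^2f_i^2]=(\nu_i+\nu_i^2)\,\mathbb E[I(u,i\in\mathcal S)(H_{ui}^{\mathcal S})^2].
$$

These terms sum to at most $(a+a^2)p$.

For distinct $u,i,l$, condition on all statuses except those of $i$ and $l$. Then $f_i=f_i^0+I(l\in\mathcal S)g_i$ and $f_l=f_l^0+I(i\in\mathcal S)g_l$, with $f_i^0,f_l^0,g_i,g_l$ fixed. The variables $\xi_lf_i$ and $\xi_if_l$ are conditionally independent, with means $-\nu_lq_lg_i$ and $-\nu_iq_ig_l$. Therefore

$$
\mathbb E[I(u\in\mathcal S)\xi_i\xi_lf_if_l]=\nu_i\nu_l\,\mathbb E\Big[I(u,i,l\in\mathcal S)\big(H^{\mathcal S}_{ui}-H_{ui}^{\mathcal S\setminus\{l\}}\big)\big(H^{\mathcal S}_{ul}-H_{ul}^{\mathcal S\setminus\{i\}}\big)\Big].
$$

By $|xy|\le(x^2+y^2)/2$ and Lemma A.1, these terms sum to at most $a^2p$. ∎

The next lemma uses the dyadic decomposition of the Rademacher–Menshov inequality twice.

**Lemma A.3** (Nested risk sets). *Let $Q_1,\dots,Q_K$ be orthogonal projections with decreasing ranges. For $x_1,\dots,x_K\in\mathbb R^m$, write $x_I=\sum_{l\in I}x_l$. If $\sum_I\|x_I\|^2\le W$ for every family of disjoint intervals, then*

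$$
\sum_u\max_k\Big(\sum_{l\le k}Q_lx_l\Big)_u^2\le h^4W.
$$

*Proof.* Pad both sequences with zeros to length $2^{h-1}$. There are $h$ levels of dyadic intervals. Every initial segment of a dyadic interval is a disjoint union of at most $h$ dyadic intervals. With $y_I=\sum_{l\in I}Q_lx_l$, the left side is therefore at most $h\sum_{I\text{ dyadic}}\|y_I\|^2$.

Fix a dyadic interval $I=[l_0,l_1]$. Put $P_t=Q_t-Q_{t+1}$ for $l_0\le t<l_1$, and $P_{l_1}=Q_{l_1}$. These are mutually orthogonal projections, and $y_I=\sum_{t\in I}P_tx_{[l_0,t]}$. Hence

$$
\|y_I\|^2=\sum_{t\in I}\|P_tx_{[l_0,t]}\|^2\le h\sum_{I'\subset I}\sum_{t\in I}\|P_tx_{I'}\|^2\le h\sum_{I'\subset I}\|x_{I'}\|^2,
$$

where $I'$ ranges over dyadic intervals. Each $I'$ lies in at most $h$ dyadic intervals, and each level contributes at most $W$ to $\sum_{I'}\|x_{I'}\|^2$. ∎

**Lemma A.4** (From odds to incidence). *Let $0\le\bar o_{jl}\le\bar o_l$, and define $\bar F_j$ from these odds by (1). Suppose that all partial sums of $\bar o_{jl}-o_{jl}$ are at most $\epsilon_1$ in absolute value, and those of $\bar o_l-o_l$ are at most $\epsilon_2$. Then $\max_k|\bar F_j(\tau_k)-F_j(\tau_k)|\le\epsilon_1+3\epsilon_2$.*

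*Proof.* Assume $\epsilon_2\le1$, since otherwise the claim is trivial. Fix $k$. Let $v_l\in[0,1]$ be the true probability of failure from cause $j$ by $\tau_k$, given $D\ge\tau_l$. Then $v_{k+1}=0$ and $(1+o_l)v_l=o_{jl}+v_{l+1}$.

Write $\bar S_l=\prod_{t\le l}(1+\bar o_t)^{-1}$. Telescoping $F_j(\tau_k)=v_1=\sum_{l\le k}(\bar S_{l-1}v_l-\bar S_lv_{l+1})$ gives

$$
\bar F_j(\tau_k)-F_j(\tau_k)=\sum_{l\le k}\bar S_l(\bar o_{jl}-o_{jl})-\sum_{l\le k}\bar S_lv_l(\bar o_l-o_l).
$$

Summation by parts bounds the first sum by $\epsilon_1$ in absolute value. It also gives $\sum_{l\le k}\bar S_lo_l\le\sum_{l\le k}\bar S_l\bar o_l+\epsilon_2\le2$. Since $|v_l-v_{l+1}|\le o_l$, the sequence $\bar S_lv_l$, ended by zero, has total variation at most $3$. Summation by parts then bounds the second sum by $3\epsilon_2$. ∎

### A.3. Proof of Theorem 3.1

**Step 1: Exchangeability.** Give patient $0$ its own outcome and censoring time, so that all $m$ records are independent and identically distributed. In this proof, $\mathcal S_k$ and $\mathcal D_k$ denote the actual survivors and failures among these $m$ patients. For $u\in\mathcal S_K$, define $\hat o_k(u)$ by (5) with $u$ in place of $0$, and define the later estimates accordingly.

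When $0\in\mathcal S_K$, the estimates for $u=0$ agree with PairKD, which does not use the outcome of patient $0$. The construction is equivariant under permutations of patients. Thus, if $\mathrm{err}(u)$ denotes the maximal error in the cumulative odds or in the CIF, and $\mathrm{err}$ denotes that of PairKD,

$$
\mathbb E[\pi(Z_0)\,\mathrm{err}^2]=\frac1m\,\mathbb E\sum_{u\in\mathcal S_K}\mathrm{err}(u)^2. \tag{7}
$$

Let $\mathbb E_*$ denote expectation given $\tilde\Gamma$ and all covariates. Fix $\mathcal J$, and let $\boldsymbol o_k$ and $\boldsymbol o_k^*$ be the vectors of values of $\sum_{j\in\mathcal J}o_{jk}$ and $\sum_{j\in\mathcal J}o^*_{jk}$ at the $m$ patients. Put

$$
\hat a_k=\max_io_k(Z_i),\qquad\hat A=\sum_k\hat a_k,\qquad\hat\zeta=\sum_{j,k}\Big[\frac1m\sum_i(o_{jk}-o^*_{jk})^2(Z_i)\Big]^{1/2}.
$$

**Step 2: Error decomposition.** Given the history up to the risk set at $\tau_k$, independent censoring implies the hypothesis of Lemma A.2 with $\nu_i=(\boldsymbol o_k)_i$. Let $M_k(u)$ be the corresponding variable. For $u\in\mathcal S_K$,

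$$
\hat o_k(u)-(\boldsymbol o_k)_u=M_k(u)-H^{\mathcal S_k}_{uu}(\boldsymbol o_k)_u-(Q^{\mathcal S_k}\boldsymbol o_k^*)_u-\{Q^{\mathcal S_k}(\boldsymbol o_k-\boldsymbol o_k^*)\}_u. \tag{8}
$$

For each of the four terms, we bound its largest squared partial sum over time, summed over $u\in\mathcal S_K$.

**Step 3: Variance.** For fixed $u$, the $M_k(u)$ are martingale differences that depend only on the other patients' records. Doob's inequality, the inclusion $\mathcal S_K\subset\mathcal S_k$, and Lemma A.2 give

$$
\mathbb E_*\sum_{u\in\mathcal S_K}\max_k\Big\{\sum_{l\le k}M_l(u)\Big\}^2\le4\sum_k\mathbb E_*\sum_{u\in\mathcal S_k}M_k(u)^2\le4(\hat A+2\hat A^2)\hat p.
$$

The diagonal of each $H^{\mathcal S_k}$ has squared norm at most $\hat p$. By Minkowski's inequality, the second term in (8) contributes at most $\hat A^2\hat p$.

**Step 4: Approximation.** By Minkowski's inequality again, the fourth term contributes at most $m\hat\zeta^2$.

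For the third term, let $G=(\Gamma(Z_i,Z_l)/m)_{i,l}$ and $\eta=\|\tilde G-G\|_{\mathrm{op}}$, and let $\Pi$ be the projection onto $V$. Every unit vector $x\perp V$ has $x^\top Gx\le s_{\hat p+1}(\tilde G)+\eta$. By (4), the vector $\boldsymbol f$ of values of a function $f$ therefore satisfies

$$
\|\boldsymbol f-\Pi\boldsymbol f\|^2\le m\|f\|_\Gamma^2\{s_{\hat p+1}(\tilde G)+\eta\}.
$$

Since $Q^{\mathcal S_k}\Pi=0$, we may apply Lemma A.3 with $x_k=\boldsymbol o_k^*-\Pi\boldsymbol o_k^*$. By (A2), the third term contributes at most $mh^4B^2\{s_{\hat p+1}(\tilde G)+\eta\}$.

**Step 5: Combining the bounds.** The choice of $\hat p$ and Weyl's inequality give

$$
s_{\hat p+1}(\tilde G)+\theta\hat p/m\le\rho+\eta,\qquad\rho=\min_p\{s_{p+1}(G)+\theta p/m\}.
$$

For the cumulative odds, we conclude that

$$
\frac1m\,\mathbb E_*\sum_{u\in\mathcal S_K}\mathrm{err}(u)^2\le C\Big(\frac{\hat A+\hat A^2}\theta+h^4B^2\Big)(\rho+\eta)+C\hat\zeta^2. \tag{9}
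$$

Taking running maxima does not increase the maximal distance from a nondecreasing sequence that starts at zero. By Lemma A.4, (9) therefore also holds for the CIF error. Note that (A1) and (A3) have not yet been used.

Let $\hat\kappa=\max_i\Gamma(Z_i,Z_i)$. The matrix $G$ is positive semidefinite, with trace at most $\hat\kappa$ and rank at most $L$. Using $s_{p+1}(G)\le\hat\kappa/(p+1)$, we obtain

$$
\rho\le\min\Big\{2\sqrt{\frac{\theta\hat\kappa}m},\frac{\theta L}m\Big\},\qquad\eta\le\frac{\hat\kappa}m+\frac1m\Big[\sum_{i\ne l}(\tilde\Gamma-\Gamma)^2(Z_i,Z_l)\Big]^{1/2}. \tag{10}
$$

The last term has expectation at most $\delta$ by (A1). Moreover, $\mathbb E\hat\zeta^2\le\zeta^2$, $\hat A\le A$, and $\hat\kappa\le\kappa$. Taking expectations in (9) and applying (7) proves (6). ∎

### A.4. Proof of Theorem 3.2

**Upper bounds.** On $\mathcal M_L$ we have $A\le e$ and $\pi\ge e^{-e}/2$, and Proposition 2.1 gives $B^2\le1$. For the overall-hazard teacher, $\kappa\le e^2$ and $\Gamma$ has rank at most $L$. For the fixed-horizon teacher, $\kappa\le\exp(e^2)$. Apply Theorem 3.1.

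For the lower bounds, we use a standard form of Assouad's lemma.

**Lemma A.5.** *Consider models indexed by $\omega\in\{\pm1\}^\ell$, with a common covariate law. Suppose that the laws of the available data have Kullback–Leibler (KL) divergence at most $1/2$ whenever the indices differ in one coordinate. Suppose also that $\langle F_1(\tau_1;\cdot),\phi_s\rangle=b_s+t\omega_s$ for orthonormal $\phi_1,\dots,\phi_\ell\in L^2(P_Z)$ and constants $b_s$ and $t>0$. Then every estimator has maximal risk at least $\ell t^2/4$.*

*Proof.* Take $\omega$ uniformly at random and estimate $\omega_s$ by the sign of $\langle\hat F_1(\tau_1;\cdot),\phi_s\rangle-b_s$. By Pinsker's inequality, each sign is wrong with probability at least $1/4$. By Bessel's inequality, the integrated squared error is at least $t^2$ times the number of wrong signs. ∎

In each construction below, the unspecified odds are fixed positive constants with total at most $1/2$. They use one mode, $\beta=0$. Both constructions apply to both kinds of teacher.

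**The sampling term.** Let $\ell=\min\{\lfloor(L-1)/2\rfloor,\lfloor\sqrt n\rfloor\}$, and let $Z$ be uniform on $\{\pm1\}^\ell$. With $t=c_0/\sqrt n$ and $c_0\le1/8$, take

$$
o_{11}(z),\ o_{21}(z)=\sum_{s=1}^\ell\Big\{\frac{\cosh z_s}{4\ell}\pm t\omega_s\sinh z_s\Big\}.
$$

The weights of the modes $e^{\pm z_s}$ are nonnegative, so these models belong to $\mathcal M_L$. The sum $o_{11}+o_{21}$ does not depend on $\omega$ at any $z$, so the exact teachers are identical across the models.

On the support, both odds exceed $1/8$, and $1+o_1$ is a constant in $[1,3]$. Changing one sign changes each of the two odds by $2t\sinh1$. Bounding KL divergence by chi-squared divergence gives at most $Cnt^2\le1/2$ for small $c_0$. With $\phi_s(z)=z_s$, the coefficients of $F_1(\tau_1;\cdot)$ are $t\omega_s\sinh(1)/(1+o_1)$. Lemma A.5 gives the lower bound $c\ell/n$, which has order $\min(L/n,n^{-1/2})$.

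**The teacher term.** Let $Z$ be uniform on the standard basis of $\mathbb R^{2n}$. For $\omega\in\{\pm1\}^{2n}$ and $0\le\gamma\le1$, take

$$
o_{11}(z),\ o_{21}(z)=\frac{\exp(\pm\gamma\,\omega^\top z)}{4\cosh\gamma}. \tag{11}
$$

Let the teacher report the model with $o_{11}=o_{21}=1/4$, regardless of $\omega$. Since $\omega^\top(Z+Z')\in\{0,\pm2\}$, we have $|o_{11}+o_{21}-1/2|\le1.2\gamma^2$ at $Z+Z'$. The product in (2) multiplies this error by at most $e^{1/2}$. Either teacher therefore has error at most $2\gamma^2$, and we set $\gamma^2=\delta/2$.

At the $i$th basis vector,

$$
F_1(\tau_1;z)=\frac{1+\omega_i\tanh\gamma}{4(1+o_1)},
$$

where $1+o_1\le2$ does not depend on $\omega$. Take $\omega$ uniformly at random. With probability $(1-1/(2n))^n\ge1/2$, the value of $Z_0$ is absent from the cohort, and its sign is then independent of the data. The risk is at least $\tanh^2(\gamma)/128\ge c\delta$.

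The larger of the two lower bounds is at least half their sum. ∎

### A.5. Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Use (11) with $\gamma=1$. On the covariate support, $o_{11}+o_{21}=1/2$, so the exact teachers reveal nothing there about $\omega$. The last argument of Appendix A.4 gives risk at least $\tanh^2(1)/128$. ∎

*Proof of Proposition 4.2.* (a) Use the same covariate law. Let $o_{12}=1/4$, and let the other odds at times $k\ge2$ be positive constants with total at most $1/4$. Then $v=P(D\le\tau_K,\Delta=1\mid D>\tau_1)$ is a constant in $[1/6,1)$. With $\chi(z)=e^{\omega^\top z}/2$, set

$$
o_{11}=v\chi,\qquad o_{j1}=\frac{(1-v)\chi}{J-1}\quad(j\ge2).
$$

These models lie in $\mathcal M_3$. For every $z\in\mathbb R^{2n}$, we have $F_1(\tau_K;z)=(v\chi+v)/(1+\chi)=v$, so the teacher is uninformative. At the $i$th basis vector, the two possible values of $F_1(\tau_1;z)=v\chi/(1+\chi)$ differ by at least a universal constant. The argument for an unobserved value of $Z_0$ applies again.

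(b) Take $\Gamma(z,z')=\sum_ko_{1k}(z+z')$ and $\tilde\Gamma(z,z')=F_1(\tau_K;z+z')$. Estimate $F_1(\tau_k;Z_0)$ by $\hat O_k^{\{1\}}$ with $\theta=1$. By (1),

$$
0\le\sum_{l\le k}o_{1l}-F_1(\tau_k;\cdot)\le\Big(\sum_lo_l\Big)^2 .
$$

The right side is at most $e^2a^2$ at $Z$ and at most $e^4a^2$ at $Z+Z'$. The cumulative-odds version of (9) uses (A2) only for the causes in $\mathcal J=\{1\}$. By Proposition 2.1 applied to cause 1 alone, it holds with $B^2\le a$. We also have $A\le ea$, $\kappa\le e^2a$, and $\delta\le e^4a^2$. By (7), (9), and (10), the risk is at most $Ch^4a(\sqrt{a/n}+a^2)+Ca^4$, which gives the claim. ∎

### A.6. Proof of Theorem 4.3

In this proof, constants may depend on $K$, $L$, and $\varepsilon$, but not on $d$. We may assume that $\varrho<1$. It suffices to prove the bound $C\varrho^{1-4\varepsilon}$ for $0<\varepsilon<1/4$.

**Step 1: A reweighted kernel.** Expanding the product in (2) gives $\Psi(z)=\int e^{\beta^\top z}\mu(d\beta)$. The measure $\mu$ has mass at most $e$, is supported on $\|\beta\|\le K$, and dominates the measure that places weight $\sum_{j,k}w_{jks}$ at $\beta_s$. It has at most $(L+1)^K$ atoms. Define

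$$
\Gamma(z,z')=\int e^{\beta^\top(z+z')-\|\beta\|^2/2}\,\mu(d\beta).
$$

Apply Proposition 2.1 to the function $\Gamma(\cdot,0)$ with $b=e^{1/2}$. This gives (A2) with $B^2\le e^{1/2}$ and $\zeta=0$. Every moment of $\Psi(Z)$ and $\Gamma(Z,Z)$ is bounded independently of $d$.

Let $T=\varrho^{-\varepsilon}$ and $\tilde\Psi=\min\{\tilde F/(1-\tilde F),T\}$. This transformation of $\tilde F$ is $(1+T)^2$-Lipschitz. The moment bounds give $\|(\Psi-T)_+\|_2\le C\varrho$, and hence

$$
\|\tilde\Psi-\Psi\|_2\le C\varrho^{1-2\varepsilon}.
$$

**Step 2: Computing the kernel from Gaussian queries.** Let $q=\lceil\varepsilon\log_7(1/\varrho)\rceil$ and $t_l=-1+2l/q$ for $0\le l\le q$. Lagrange interpolation gives weights $c_l$ with $\sum_lc_lt_l^s=2^{s/2}$ for $0\le s\le q$. They satisfy

$$
\sum_l|c_l|\le\sum_l\frac{(1+\sqrt2)^q(q/2)^q}{l!\,(q-l)!}=\frac{(1+\sqrt2)^qq^q}{q!}\le7^q.
$$

Draw $n_0=\lceil\varrho^{-2}\rceil$ independent standard Gaussian vectors $W_1,\dots,W_{n_0}$. With $x=(z+z')/\sqrt2$, define

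$$
\tilde\Gamma(z,z')=\frac1{n_0}\sum_{i=1}^{n_0}\sum_{l=0}^qc_l\,\tilde\Psi\Big(t_lx+\sqrt{1-t_l^2}\,W_i\Big). \tag{12}
$$

At $(Z,Z')$, each query is standard Gaussian. Replacing $\tilde\Psi$ by $\Psi$ changes (12) by at most $C7^q\varrho^{1-2\varepsilon}$ in root mean square. Then replacing the average over the $W_i$ by its expectation changes it by at most $C7^q\varrho$.

For the remaining error, use the Hermite expansion

$$
e^{\beta^\top x-\|\beta\|^2/2}=\sum_{s\ge0}g_{\beta,s}(x),\qquad\|g_{\beta,s}\|_2=\frac{\|\beta\|^s}{\sqrt{s!}},\qquad g_{t\beta,s}=t^sg_{\beta,s}.
$$

Gaussian integration and this homogeneity give

$$
\mathbb E_We^{\beta^\top(tx+\sqrt{1-t^2}W)}=e^{\|\beta\|^2/2}\sum_st^sg_{\beta,s}(x),\qquad
e^{\beta^\top(z+z')-\|\beta\|^2/2}=e^{\|\beta\|^2/2}\sum_s2^{s/2}g_{\beta,s}(x).
$$

After weighting by the $c_l$, the terms with $s\le q$ agree. The remainder, integrated against $\mu$, has norm at most

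$$
C\sum_{s>q}\frac{(7K)^s}{\sqrt{s!}}\le C\,7^{-q/\varepsilon}\sum_{s\ge0}\frac{(7^{1+1/\varepsilon}K)^s}{\sqrt{s!}}\le C\varrho .
$$

Since $7^q\le7\varrho^{-\varepsilon}$, the root mean square error of $\tilde\Gamma$ is at most $C\varrho^{1-3\varepsilon}$. The number of queries is $O(n^2qn_0)$, with $n_0\le n^2$ and $q=O(\log 2n)$.

**Step 3: The risk.** Take $\theta=n^{2\varepsilon}$. By Markov's inequality with a high moment, except on an event of probability $C/n$, all $\Psi(Z_i)$ and $\Gamma(Z_i,Z_i)$ are at most $n^\varepsilon$. In that case $\hat A\le Kn^\varepsilon$ and $\hat\kappa\le n^\varepsilon$. By (10), $\rho\le2n^{(3\varepsilon-1)/2}$, and also $\rho\le Cn^{2\varepsilon-1}$ when $L<\infty$.

The CIF error is at most one on the exceptional event. Equations (7), (9), and (10) therefore give $\mathbb E[\pi(Z_0)\mathrm{err}^2]\le C\varrho^{1-3\varepsilon}$. Finally, $\pi\ge1/\{2(1+\Psi)\}$, so

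$$
\mathbb E\,\mathrm{err}^2\le2(1+T)\,\mathbb E[\pi(Z_0)\mathrm{err}^2]+P\{\Psi(Z_0)>T\}\le C\varrho^{1-4\varepsilon}.\qquad∎
$$

### A.7. Proof of Theorem 4.4

(a) As in Appendix A.4, the unspecified odds are constants with total at most $1/2$. Let $c_1\in[0,1/2]$ be their sum at the first time point. For $\omega\in\{\pm1\}^d$ and $0<\gamma\le1$, put

$$
x=\gamma\,\omega^\top z/\sqrt d,\qquad o_{11}=e^x/4,\qquad o_{21}=e^{-x}/4.
$$

The KL divergence between multinomial laws is at most half the squared distance between their logits, because the Hessian of the log-partition function has norm at most one. Let $x'$ correspond to changing one sign of $\omega$. An internal record then contributes at most $\mathbb E(x-x')^2=4\gamma^2/d$.

An external outcome is a fixed randomization of the indicator of failure at $\tau_1$. The logit of that indicator is $\log\{c_1+\cosh(x)/2\}$, whose derivative is at most $|x|$ in absolute value. An external record therefore contributes at most

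$$
\tfrac12\,\mathbb E[(x^2+x'^2)(x-x')^2]\le12\gamma^4/d.
$$

Take $\gamma^2=c_0\sqrt{d/N}$. Since $n\le d\le N$, the total divergence is at most $4c_0+12c_0^2\le1/2$ for small $c_0$.

We have $F_1(\tau_1;z)=f(x)$, where $f(x)=e^x/(4+4c_1+2\cosh x)$ and $f'>0$. Gaussian integration by parts gives

$$
\langle F_1(\tau_1;\cdot),z_s\rangle=\frac{\gamma\omega_s}{\sqrt d}\,\mathbb Ef'(\gamma W),\qquad W\sim N(0,1).
$$

The expectation is bounded below uniformly over $\gamma\le1$ and $c_1\le1/2$. Lemma A.5 gives risk at least $c\gamma^2$, which has order $\sqrt{d/N}$.

For the term $1/n$, use the constant odds $o_{11},o_{21}=1/4\pm c_0\omega/\sqrt n$ with $\omega\in\{\pm1\}$. The external law does not depend on $\omega$, and the internal divergence is at most $Cc_0^2$. Apply Lemma A.5 with $\ell=1$ and $\phi_1=1$.

(b) The function $F$ depends only on the vectors $\beta_s$ and the weights $\sum_jw_{jks}$. These are $L(d+K)$ parameters in a Euclidean ball of radius $C_L$. The map from these parameters to $F\in L^2(P_Z)$ is Lipschitz with a constant independent of $d$. This follows from $|F-F'|\le\sum_k|o_k-o_k'|$ and from $\|e^{\beta^\top Z}-e^{\beta'^\top Z}\|_2\le C\|\beta-\beta'\|$ on the unit ball. The possible functions $F$ thus have an $L^2$ net $\mathcal N$ of radius $\sqrt{d/N}$ with $\log|\mathcal N|\le C_{K,L}\,d\log(2N/d)$.

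Let $\tilde F$ minimize the external squared error over $\mathcal N$. For responses and candidates in $[0,1]$, the finite-class oracle inequality (Györfi et al., 2002, Theorem 7.1) states that

$$
\mathbb E\|\tilde F-F\|_2^2\le2\min_{g\in\mathcal N}\|g-F\|_2^2+\frac{C(1+\log|\mathcal N|)}N.
$$

Theorem 4.3 therefore applies with $\delta^2=C_{K,L}(d/N)\log(2N/d)$. Using it with $\varepsilon/2$ in place of $\varepsilon$ absorbs the logarithm and completes the proof. ∎
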